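# Existence of ψ-super minimizers for K-convex set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The epigraphical problem of a $K$-convex epi-Lipschitz set-valued map of $n$ real variables, with compact constraint set and compact image, is shown to have a $\psi$-super minimizer for every closed convex pointed ordering cone in a Banach space. Here $\psi(t)=t/\log(e+1/t)$ if $n=1$, and $\psi(t)=t^{(n+1)/2}$ if $n\ge2$. Neither function can be replaced by one whose ratio to it tends to infinity at $0$. The counterexample for $n=1$ is posed on an interval. The one for $n\ge 2$ has a nonconvex constraint set; on a ball, it is proved that $t^{5/4}$ can fail.

**Keywords:** Set-valued optimization; $K$-convex maps; $\psi$-super minimizers; Higher-order proper efficiency; Existence and density

## 1 Introduction

Super efficiency, due to Borwein and Zhuang [3], bounds the gain from leaving a solution by a multiple of the accompanying loss. Its scalar and dual descriptions are well developed; see, e.g. [1, 11, 12, 13]. The existence and density theory initiated in [3] works with ordering cones having a bounded base. Recent existence results for Henig proper efficiency also rest on a geometric hypothesis on the cone [7]. Nonlinear bounds between gain and loss occur in strict efficiency [2, 12] and in the higher-order proper efficiency of Ginchev, Guerraggio and Rocca [8].

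For a set-valued map $F$, Oveisiha and Zafarani [10] introduced $\psi$-super minimizers, which are related to the weak $\psi$-sharp minimizers of Durea and Strugariu [5]. The gain at $(\bar x,\bar y)$ is now measured by the distance to the whole value $F(\bar x)$, and the loss must dominate a multiple of $\psi$ of this distance. Necessary conditions for these points are derived in [10] when $\nabla\psi(0)>0$. We know of no theorem which guarantees their existence under an arbitrary cone. We therefore ask: *for which $\psi$ does every compact $K$-convex epi-Lipschitz problem in $n$ variables have a $\psi$-super minimizer?*

We answer this for the epigraphical problem (4.8) of [10]. The critical functions are

$$\psi_1(t)=\frac{t}{\log(e+1/t)},\qquad \psi_n(t)=t^{(n+1)/2}\quad(n\ge2),\qquad \psi_1(0)=0.$$

Existence and density hold for $\psi_n$, although the cone need not have a base, be normal or have interior points. Existence can fail whenever $\psi(t)/\psi_n(t)\to\infty$ as $t\downarrow0$. In particular, a $K$-convex set-valued problem on an interval may have no $\psi$-super minimizer with $\nabla\psi(0)>0$, which cannot happen for continuous single-valued maps. For $n\ge2$ our sharpness example uses a nonconvex constraint set. If that set is required to be convex, we only locate the critical exponent between $5/4$ and $(n+1)/2$.

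Section 2 fixes the setting. Section 3 proves existence and density by averaging Lipschitz regularizations over all slopes. Section 4 gives the counterexamples.

## 2 Preliminaries

Let $Y\ne\{0\}$ be a Banach space with closed unit ball $B_Y$, ordered by a closed convex pointed cone $K$ with positive dual cone $K^+$. The Euclidean norm and the closed unit ball of $\mathbb R^n$ are denoted by $|\cdot|$ and $B$. Put

$$\rho(y):=d(y,-K),\qquad \Delta(y,-K):=d(y,-K)-d(y,Y\setminus(-K)).$$

The function $\rho$ is sublinear, $1$-Lipschitz and nondecreasing for the order, and $d(y,y'+K)=\rho(y'-y)$. Moreover, $\Delta(y,-K)\le\rho(y)$, with equality unless $y\in-\operatorname{int}K$. In $c_0$ and in $\mathbb R^N$, we use the supremum norm and the coordinatewise order, so that $\rho(y)=\sup_i (y_i)_+$.

For $F:\mathbb R^n\rightrightarrows Y$, write $\mathcal E_F(x):=F(x)+K$. The map $F$ is *$K$-convex* if $\operatorname{epi}F:=\operatorname{gr}\mathcal E_F$ is convex. We study the problem

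$$\text{minimize }\ \mathcal E_F(x)\quad\text{subject to }\ x\in\Omega \tag{2.1}$$

under the following assumption.

**Condition H.** The map $F$ is $K$-convex, the sets $\Omega\subset\operatorname{dom}F$ and $F(\Omega)$ are nonempty and compact, and there is $\ell>0$ such that

$$F(x')\subset F(x)+K+\ell|x-x'|B_Y\qquad\text{for all }x,x'\in\operatorname{dom}F.$$

A *gauge* is a nondecreasing function $\psi:[0,+\infty[\to\mathbb R$ which vanishes exactly at $0$.

**Definition 2.1.** [10] *Let $\psi$ be a gauge, $\bar x\in\Omega$ and $\bar y\in\mathcal E_F(\bar x)$. The pair $(\bar x,\bar y)$ is a local $\psi$-super minimizer of (2.1) if, for some $\alpha>0$ and some neighborhood $V$ of $\bar x$,*

$$\Delta(y-\bar y,-K)\ge\alpha\,\psi\big(d(y,\mathcal E_F(\bar x))\big)\qquad\text{for all }y\in\mathcal E_F(\Omega\cap V).$$

*We call it global if $V=\mathbb R^n$ can be taken.*

**Remark 2.1.** The same definition applies with $F$ in place of $\mathcal E_F$. A local $\psi$-super minimizer for $F$ is also one for $\mathcal E_F$; see the proof of Theorem 4.6 in [10]. Hence our counterexamples cover both problems.

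Recall that a tournament is a directed graph without loops in which exactly one of $i\to j$ and $j\to i$ holds for any two distinct vertices.

**Theorem 2.1.** [6] *For every $k$ there is a finite tournament with the following property: for every set $J$ of at most $k$ vertices, some vertex $i\notin J$ satisfies $i\to j$ for all $j\in J$.*

## 3 Existence of ψ-super minimizers

In this section, we construct a function on $F(\Omega)$ whose minimum points yield $\psi_n$-super minimizers. Condition H is assumed throughout, and $D>0$ is an upper bound for the diameter of $\Omega$.

Following the usual Lipschitz regularization by infimal convolution (see [9]), define for $s>0$

$$\varphi_s(z,y):=\inf\{s|z-x'|+\rho(y'-y)\mid (x',y')\in\operatorname{epi}F\}.$$

**Lemma 3.1.** *The function $\varphi_s$ is nonnegative and convex on $\mathbb R^n\times Y$, $s$-Lipschitz in $z$, and $1$-Lipschitz and nonincreasing in $y$. Furthermore:*

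*(i) $\varphi_\ell(x,y)=d(y,\mathcal E_F(x))$ for $x\in\operatorname{dom}F$.*

*(ii) For $y,\bar y\in F(\Omega)$ and $z\in\Omega+B$, one has $\varphi_s(z,y)\le(D+1)s$ and*

$$\varphi_s(z,y)-\varphi_s(z,\bar y)+\min\{\rho(y-\bar y),(D+1)s\}\ge0 .$$

*Proof.* The first assertions follow from the properties of $\rho$ and the convexity of $\operatorname{epi}F$.

Taking $x'=x$ gives $\varphi_\ell(x,y)\le d(y,\mathcal E_F(x))$. Conversely, for $(x',y')\in\operatorname{epi}F$ we have $y'+K\subset\mathcal E_F(x)+\ell|x-x'|B_Y$. Hence $d(y,\mathcal E_F(x))\le\rho(y'-y)+\ell|x-x'|$, which proves (i).

If $y\in F(x)$ with $x\in\Omega$, then $\varphi_s(z,y)\le s|z-x|\le (D+1)s$. The same bound holds for $\bar y$. Subadditivity of $\rho$ gives $\varphi_s(z,\bar y)\le\varphi_s(z,y)+\rho(y-\bar y)$, and (ii) follows. □

The next lemma shows that a gain at one point is detected by a whole range of regularizations.

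**Lemma 3.2.** *Let $\bar x\in\Omega$, $\bar y\in F(\bar x)$, $y\in F(\Omega)$ and $r:=d(y,\mathcal E_F(\bar x))>0$. There are $\sigma\in[r/D,\ell]$ and a closed set $\Gamma\subset\bar x+B$ such that*

$$\operatorname{vol}\Gamma\ge c\Big(\frac r\sigma\Big)^{(n-1)/2},\qquad \varphi_s(z,y)-\varphi_s(z,\bar y)\ge\frac{sr}{2\sigma}\quad(z\in\Gamma,\ 0<s\le\sigma),$$

*where $c>0$ depends only on $n$ and $D$.*

*Proof.* Take a subgradient $\xi$ of $\varphi_\ell(\cdot,y)$ at $\bar x$ and put $\sigma=|\xi|\le\ell$. This function equals $r$ at $\bar x$ and vanishes somewhere in $\Omega$, so $\sigma\ge r/D$. Let $u=\xi/\sigma$. For $(x',y')\in\operatorname{epi}F$ and $0<s\le\sigma$,

$$\rho(y'-y)\ge\varphi_\ell(x',y)\ge\big(r+\sigma\langle u,x'-\bar x\rangle\big)_+\ge s\Big(\frac r\sigma+\langle u,x'-\bar x\rangle\Big).$$

Add the inequality $s|z-x'|\ge s\langle u,z-x'\rangle$ and take the infimum. Since $\varphi_s(z,\bar y)\le s|z-\bar x|$, we obtain

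$$\varphi_s(z,y)-\varphi_s(z,\bar y)\ge s\Big(\frac r\sigma+\langle u,z-\bar x\rangle-|z-\bar x|\Big).$$

Let $\Gamma$ consist of those $z\in\bar x+B$ for which $|z-\bar x|-\langle u,z-\bar x\rangle\le r/(2\sigma)$. It contains the sector of $\bar x+B$ with axis $u$ and half-angle $\min\{\sqrt{r/\sigma},\pi/2\}$. As $r/\sigma\le D$, this gives the volume estimate. For $n=1$, the sector is a segment of length one. □

**Theorem 3.3.** *Suppose that Condition H holds. For every $a\in F(\Omega)$ and $\varepsilon>0$, problem (2.1) has a global $\psi_n$-super minimizer $(\bar x,\bar y)$ such that $\bar y\in F(\bar x)$ and $\rho(\bar y-a)\le\varepsilon$.*

*Proof.* Put $Q=\Omega+B$. Let $\beta=1$ if $n=1$, and $\beta=1/2$ if $n\ge2$. Define

$$U(y):=\int_0^\ell\!\!\int_Q\varphi_s(z,y)\,dz\,\frac{ds}{s^\beta},\qquad \omega(\delta):=\operatorname{vol}Q\int_0^\ell\min\{\delta,(D+1)s\}\,\frac{ds}{s^\beta}.$$

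By Lemma 3.1 and dominated convergence, $U$ is finite and continuous on $F(\Omega)$. Direct integration gives a constant $C$ such that

$$\omega(\delta)\le C\delta\log(e+1/\delta)\quad(n=1),\qquad \omega(\delta)\le C\delta\quad(n\ge2). \tag{3.1}$$

Fix $y_0^*\in K^+\setminus\{0\}$ and $\tau\ge0$. Let $\bar y$ minimize

$$y\longmapsto y_0^*(y)+\tau\rho(y-a)-U(y)$$

on $F(\Omega)$, and choose $\bar x\in\Omega$ with $\bar y\in F(\bar x)$. Comparison with $a$ bounds $\tau\rho(\bar y-a)$ by the oscillation of $y_0^*-U$ on $F(\Omega)$. Thus $\rho(\bar y-a)\le\varepsilon$ when $\tau$ is large. The rest of the proof works for every $\tau\ge0$.

Let $y\in F(\Omega)$, $\delta=\rho(y-\bar y)$ and $r=d(y,\mathcal E_F(\bar x))$. Integrating the inequality in Lemma 3.1(ii) gives $U(y)-U(\bar y)+\omega(\delta)\ge0$. If $r>0$, we keep only the part of this integral over $]0,\sigma]\times\Gamma$. Lemma 3.2 then yields

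$$U(y)-U(\bar y)+\omega(\delta)\ge\frac c2\Big(\frac r\sigma\Big)^{(n+1)/2}\int_0^\sigma s^{1-\beta}\,ds .$$

The right-hand side is $cr/2$ for $n=1$. For $n\ge2$ it is $\frac c3r^{(n+1)/2}\sigma^{(2-n)/2}$, where $\sigma\le\ell$. By the choice of $\bar y$, there is therefore $c_1>0$, independent of $y$, such that

$$c_1r^{(n+1)/2}\le y_0^*(y-\bar y)+\tau\delta+\omega(\delta). \tag{3.2}$$

If $y-\bar y\in-\operatorname{int}K$, the right-hand side of (3.2) is negative. Hence this case does not occur.

Since $y_0^*(y-\bar y)\le\|y_0^*\|\delta$, relations (3.1) and (3.2) give $\alpha\psi_n(r)\le\delta$ for some $\alpha>0$ independent of $y$. For $n=1$, we use here that, for each $C'>0$, the quotient $\psi_1(C'\delta\log(e+1/\delta))/\delta$ tends to $C'$ as $\delta\downarrow0$. It is thus bounded for $0<\delta\le\operatorname{diam}F(\Omega)$.

Finally, let $k\in K$. Then $y+k-\bar y\notin-\operatorname{int}K$ and $d(y+k,\mathcal E_F(\bar x))\le r$. Consequently,

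$$\Delta(y+k-\bar y,-K)=\rho(y+k-\bar y)\ge\delta\ge\alpha\,\psi_n\big(d(y+k,\mathcal E_F(\bar x))\big).\qquad\square$$

**Corollary 3.4.** *Suppose that Condition H holds.*

*(i) Every minimal point of $F(\Omega)$ is a norm limit of values of global $\psi_n$-super minimizers of (2.1).*

*(ii) If $n\ge2$ and $y_0^*\in K^+\setminus\{0\}$, there are a global $\psi_n$-super minimizer $(\bar x,\bar y)\in\operatorname{gr}F$ and $y^*\in y_0^*+K^+$ such that $\bar y$ minimizes $y^*$ on $F(\Omega)$.*

*Proof.* (i) Apply Theorem 3.3 to a minimal point $a$ and let $\varepsilon\downarrow0$. Every cluster point of the resulting values belongs to $F(\Omega)\cap(a-K)=\{a\}$. Compactness gives convergence.

(ii) Take $\tau=0$ in the preceding proof. For $n\ge2$, the function $U$ is finite, convex, Lipschitz and nonincreasing on $Y$. It therefore has a subgradient $-z^*$ at $\bar y$, with $z^*\in K^+$. For $y\in F(\Omega)$,

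$$(y_0^*+z^*)(y-\bar y)\ge y_0^*(y-\bar y)-U(y)+U(\bar y)\ge0.\qquad\square$$

**Remark 3.1.** The logarithm is unnecessary if $n=1$, $\Omega$ is an interval and $F=f$ is continuous and single-valued. If $f(\Omega)$ has only one minimal point, compactness shows that this point lies below all others, and Definition 2.1 holds for every gauge. Otherwise, take minimal points $f(x_1)\ne f(x_2)$ with $x_1<x_2$, and choose $\bar x\in\,]x_1,x_2[$ with $f(\bar x)$ different from both. Then $\rho(f(\bar x)-f(x_i))>0$ for $i=1,2$. For $x>\bar x$, $K$-convexity gives

$$\rho(f(x)-f(\bar x))\ge\frac{x-\bar x}{\bar x-x_1}\,\rho(f(\bar x)-f(x_1)),$$

and a symmetric estimate holds for $x<\bar x$. Since $d(f(x),\mathcal E_f(\bar x))\le\ell|x-\bar x|$, the gauge $\psi(t)=t$ works at $(\bar x,f(\bar x))$.

## 4 Optimality of the gauges

We now show that $\psi_n$ cannot be improved. All counterexamples have $Y=c_0$ with its usual cone. We write $[j]_N\in\{0,\dots,N-1\}$ for the residue of $j$ modulo $N$.

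The first construction uses many independent caps of a ball, a device familiar from the metric entropy of convex sets [4].

**Theorem 4.1.** *Let $n\ge2$ and let $\psi$ be a gauge. The following are equivalent.*

*(i) Every problem (2.1) in $n$ variables satisfying Condition H has a global $\psi$-super minimizer.*

*(ii) Every such problem with $Y=c_0$ has a local $\psi$-super minimizer.*

*(iii) $\psi(t)=O(t^{(n+1)/2})$ as $t\downarrow0$.*

*Proof.* If (iii) holds, then $\psi\le C\psi_n$ on $[0,\operatorname{diam}F(\Omega)]$ for some $C$, and (i) follows from Theorem 3.3. Clearly (i) implies (ii).

Suppose that (iii) fails. We construct decreasing sets $\Omega_k$, each a finite disjoint union of nondegenerate closed caps of the unit sphere. Start with one cap $\Omega_0$.

Given $\Omega_{k-1}$ and a small $h\in\,]0,1/k]$, place $N_k\ge\max\{2,c_kh^{1-n}\}$ caps inside each of its caps. We can arrange that the new caps have diameters at most $h$ and mutual distances at least $h$, with $c_k>0$ depending only on $\Omega_{k-1}$. Put $r_k=h^2/(2k)$. Then $r_k/N_k\le C_kr_k^{(n+1)/2}$, with $C_k$ independent of $h$. Since (iii) fails, we can choose $h$ so that

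$$r_k/N_k\le\psi(r_k/2)/k. \tag{4.1}$$

Let $\Omega_k$ be the union of the new caps. Number those inside each old cap from $0$ to $N_k-1$, and let $j_k(u)$ be the number of the cap containing $u\in\Omega_k$. For $0\le i<N_k$, define

$$f_{k,i}(x):=\max_{u\in\Omega_k}\Big\{\frac{r_k}{N_k}[j_k(u)-i]_{N_k}+\frac{\langle u,x\rangle-1}{k}\Big\}.$$

These functions are convex and $1$-Lipschitz, and $|f_{k,i}(x)|\le(2+|x|)/k$. Thus $f=(f_{k,i})$ maps $\mathbb R^n$ into $c_0$ and satisfies Condition H with $\Omega=\bigcap_k\Omega_k$.

If $u$ and $x$ lie in different caps of $\Omega_k$, then $(\langle u,x\rangle-1)/k=-|u-x|^2/(2k)\le-r_k$. Hence, for $x\in\Omega_k$, the maximum is attained at $u=x$, and

$$f_{k,i}(x)=\frac{r_k}{N_k}[j_k(x)-i]_{N_k}.$$

Let $\bar x\in\Omega$ and $\bar y\in f(\bar x)+K$. Let $x^k\in\Omega$ have the same cap numbers as $\bar x$, except that $j_k$ is increased by one modulo $N_k$. Then $x^k\to\bar x$. The vector $f(x^k)-f(\bar x)$ is supported in the $k$th block, where one coordinate equals $-r_k(1-1/N_k)$ and the others equal $r_k/N_k$. Therefore

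$$\Delta(f(x^k)-\bar y,-K)\le r_k/N_k,\qquad d(f(x^k),\mathcal E_f(\bar x))\ge r_k/2 .$$

By (4.1), $(\bar x,\bar y)$ is not a local $\psi$-super minimizer. □

We turn to convex constraint sets. The starting point is a cycle of convex functions, which will be converted into a convex graph.

**Definition 4.1.** *An $(M,L,\lambda)$-cycle, where $M\ge4$, $L\ge1$ and $0<\lambda<1$, consists of points $x_a\in B$ and convex $L$-Lipschitz functions $g_a:\mathbb R^n\to[0,+\infty[$, indexed by $a\in\mathbb Z/M\mathbb Z$, such that:*

*(1) $g_b(x_a)\le[a-b]_M/M$ for all $a,b$;*

*(2) $g_a(x)<\lambda$ implies $g_{a+1}(x)\ge1/16$.*

**Example 4.1.** Let $n=1$ and $M=2m$ with $m\ge2$. Put $x_0=0$ and, for $1\le b\le m$,

$$x_b=2^{b-m},\qquad h_b(x)=(1-x/x_b)_+ .$$

Extend these definitions by $x_{b+m}=1-x_b$ and $h_{b+m}(x)=h_b(1-x)$. Then $h_{a+1}(x_a)\ge1/2$ for all $a$.

We also have $h_b(x_{b+j})\le j/m$ for $0\le j<M$. By symmetry, it suffices to check this for $1\le b\le m$. For $j\ge m$ it follows from $h_b\le1$ on $[0,1]$. If $j<m$ and $b<m$, then $x_{b+j}\ge x_b$ and the value is zero. If $j<m$ and $b=m$, the value is $x_j\le j/m$.

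It follows that

$$g_b(x)=\frac{h_b(x)}4+\frac{|x-x_b|}{2M}$$

defines a cycle with $L=2^m$ and $\lambda=1/(32ML)$. Indeed, (1) follows from the preceding estimate. If $g_a(x)<\lambda$, then $L|x-x_a|<1/16$, while $g_{a+1}(x_a)\ge1/8$. This gives (2).

**Example 4.2.** Let $n\ge2$, and let $x_a$ be the consecutive vertices of a regular $M$-gon on a great circle of the unit sphere. Put

$$g_b(x)=\frac{\big(\langle x,x_{b-1}\rangle-\cos(2\pi/M)\big)_+}{4\big(1-\cos(2\pi/M)\big)}+\frac{|x-x_b|}{4\pi}.$$

The first term equals $1/4$ at $x_{b-1}$ and vanishes at the other vertices. Thus each term is at most $[a-b]_M/(2M)$ at $x_a$. We obtain a cycle with $L=M^2$ and $\lambda=1/(64\pi M^2)$, since $g_a(x)<\lambda$ again implies $L|x-x_a|<1/16$.

**Lemma 4.2.** *Suppose that an $(M,L,\lambda)$-cycle is given and $0<\varepsilon\le1/M$. There are $N$ and a nonempty compact convex set $G\subset B\times[0,2/\varepsilon]^N$ with the following property. For each $(x,y)\in G$, there are $(x',y')\in G$ and*

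$$(\kappa,r)\in\{(\varepsilon,\lambda),\ (4/M,1/16)\}$$

*such that $\rho(y'-y)\le\kappa$ and*

$$\rho(y''-y')+L|x''-x|\ge r\qquad\text{for all }(x'',y'')\in G. \tag{4.2}$$

*Proof.* Take a tournament from Theorem 2.1 with $k\ge4/\varepsilon^2$. Write $i\succeq j$ if $i\to j$ or $i=j$. Put $c(a,b)=\min\{1,3[a-b]_M/M\}$, so that

$$g_b(x_a)\le c(a,b),\qquad c(a+1,b)\le c(a,b)+3/M.$$

The coordinates of $y$ are indexed by pairs $(a,i)$, where $a\in\mathbb Z/M\mathbb Z$ and $i$ is a vertex. Let $G$ consist of all $(x,y)$ with $x\in B$ such that

$$g_a(x)\le y_{a,i}\le2/\varepsilon\qquad\text{for all }a,i, \tag{4.3}$$

$$y_{b,j}+\varepsilon y_{a,i}\ge c(a,b)\qquad\text{for all }a,b\text{ and }i\succeq j, \tag{4.4}$$

$$\sum_{a,i}(2/\varepsilon-y_{a,i})\le4/\varepsilon^3. \tag{4.5}$$

This set is compact and convex. It contains the point with $x=x_0$ and all $y_{a,i}=2/\varepsilon$. Fix $(x,y)\in G$.

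First, we show that some $a$ satisfies

$$y_{b,j}\ge c(a,b)-\varepsilon\qquad\text{for all }b,j. \tag{4.6}$$

Call $(b,j)$ active if $y_{b,j}<1-\varepsilon$. Inactive pairs satisfy (4.6) for every $a$, so assume that active pairs exist. By (4.4), the first indices of any two active pairs have circular distance less than $M/3$. Lift these indices to integers at distance less than $M/3$ from a fixed one of them. Two lifts differ by less than $2M/3$, so the bound on circular distance forces them to differ by less than $M/3$.

Choose an active pair $(a,i)$ with the largest lift, and let $(b,j)$ be active. If $b=a$, then (4.6) is trivial. Otherwise $c(b,a)=1$, and $j\succeq i$ would give $y_{a,i}\ge1-\varepsilon y_{b,j}>1-\varepsilon$, a contradiction. Hence $i\to j$, and (4.4) gives (4.6).

If $g_a(x)\ge\lambda$, set $a'=a$ and $(\kappa,r)=(\varepsilon,\lambda)$. Otherwise, set $a'=a+1$ and $(\kappa,r)=(4/M,1/16)$. In both cases,

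$$\kappa\ge\varepsilon,\qquad g_{a'}(x)\ge r,\qquad y_{b,j}+\kappa\ge c(a',b)\quad\text{for all }b,j.$$

By (4.5), at most $4/\varepsilon^2$ coordinates of $y$ are smaller than $1/\varepsilon$. Let $J$ be the set of vertices occurring in these coordinates, and choose $i'\notin J$ with $i'\to j$ for all $j\in J$. Define

$$x'=x_{a'},\qquad y'_{a',i'}=0,\qquad y'_{b,j}=\min\{y_{b,j}+\kappa,\,2/\varepsilon\}\quad\text{for }(b,j)\ne(a',i').$$

Then $\rho(y'-y)\le\kappa$. We check that $(x',y')\in G$.

For all $b,j$ we have $y'_{b,j}\ge c(a',b)\ge g_b(x')$. This proves (4.3), as well as those inequalities (4.4) in which $y'_{a',i'}$ carries the factor $\varepsilon$. If this coordinate occurs only with the factor $1$, then the other coordinate has a vertex $j\succeq i'$. Such a vertex is not in $J$, so that coordinate is at least $1/\varepsilon$ and (4.4) holds. In the remaining inequalities (4.4), no coordinate has decreased.

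For $0\le w\le2/\varepsilon$ we have $(w-\kappa)_+\le(1-\varepsilon^2/2)w$. Hence the sum in (4.5) for $y'$ is at most

$$\Big(1-\frac{\varepsilon^2}2\Big)\frac4{\varepsilon^3}+\frac2\varepsilon=\frac4{\varepsilon^3}.$$

Thus $(x',y')\in G$. Finally, every $(x'',y'')\in G$ satisfies

$$\rho(y''-y')\ge y''_{a',i'}\ge g_{a'}(x'')\ge r-L|x''-x|.\qquad\square$$

**Lemma 4.3.** *Let $\psi$ be a gauge. Suppose either that $n=1$ and $\psi(t)/\psi_1(t)\to\infty$ as $t\downarrow0$, or that $n\ge2$ and $\psi(t)=t^{5/4}$. For all $\mu,\theta\in\,]0,1[$, there are $\nu>0$ and a nonempty compact convex set $H\subset\mu B\times[-\mu,\mu]^N$, for some $N$, such that:*

*(i) $\rho(y''-y)\ge\nu|x''-x|$ for all $(x,y),(x'',y'')\in H$.*

*(ii) For each $(x,y)\in H$, there are $(x',y')\in H$ and $R\ge\nu$ with $\rho(y'-y)\le\theta\psi(\theta R)$ and*

$$\rho(y''-y')+|x''-x|\ge R\qquad\text{for all }(x'',y'')\in H.$$

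*Proof.* We first choose a cycle and $\varepsilon\le\min\{1/M,1/L\}$ such that

$$\frac{\mu\varepsilon^2}2\le\theta\,\psi\Big(\frac{\theta\mu\varepsilon\lambda}2\Big),\qquad \frac{2\mu\varepsilon}M\le\theta\,\psi\Big(\frac{\theta\mu\varepsilon}{32}\Big). \tag{4.7}$$

For $n=1$, use Example 4.1 with $\varepsilon=\lambda^2$, and let $M\to\infty$ with $\mu,\theta$ fixed. Since $\log(1/\lambda)=O(M)$, the right-hand sides of (4.7), divided respectively by $\lambda^3/M$ and $\lambda^2/M$, tend to infinity. The left-hand sides have orders $\lambda^4=o(\lambda^3/M)$ and $\lambda^2/M$. Thus (4.7) holds for large $M$.

For $n\ge2$, use Example 4.2 with $\varepsilon=M^{-7/2}$. The two sides of the first inequality have orders $M^{-7}$ and $M^{-55/8}$. Those of the second have orders $M^{-9/2}$ and $M^{-35/8}$. Again (4.7) holds for large $M$.

Take $G$ from Lemma 4.2, and let $H$ be its image under

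$$(x,y)\longmapsto\Big(\mu x,\ \Big(\frac{\mu\varepsilon}2\,y,\ \frac{\mu\varepsilon^2}4\,x,\ -\frac{\mu\varepsilon^2}4\,x\Big)\Big).$$

The last $2n$ coordinates give (i) whenever $\nu\le\varepsilon^2/(4\sqrt n)$. Each of them varies by at most $\mu\varepsilon^2/2$. Hence, after this transformation, the move supplied by Lemma 4.2 satisfies $\rho(y'-y)\le\mu\varepsilon\kappa/2$.

Put $R=\mu\varepsilon r/2$. Then (4.7) gives the first inequality of (ii). Multiplying (4.2) by $\mu\varepsilon/2$ and using $\varepsilon L\le1$ gives the second. Finally, decrease $\nu$ so that it is below both possible values of $R$. □

**Theorem 4.4.** *(Convex constraint sets) Let $\psi$ be a gauge. Suppose either that $n=1$ and $\psi(t)/\psi_1(t)\to\infty$ as $t\downarrow0$, or that $n\ge2$ and $\psi(t)=t^{5/4}$. There is a map $F:\mathbb R^n\rightrightarrows c_0$ with nonempty compact values, satisfying Condition H with $\Omega=B$, for which (2.1) has no local $\psi$-super minimizer.*

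*Proof.* Inductively, obtain $H_k$ and $\nu_k$ from Lemma 4.3 with

$$\mu_k=2^{-k-2}\min\{1,\nu_1,\dots,\nu_{k-1}\},\qquad \theta_k=\frac1{2k}\Big(2+\sum_{j<k}\frac1{\nu_j}\Big)^{-1}.$$

Then $\sum_k\mu_k\le1$ and $\sum_{j>k}2\mu_j\le\nu_k/2$. Concatenating coordinates, define

$$F(x):=\Big\{\Big(\Big|x-\sum_{j\ge1}u_j\Big|,\ y_1,\ y_2,\dots\Big)\ \Big|\ (u_j,y_j)\in H_j\text{ for all }j\Big\}\subset c_0 .$$

Since $\sum\mu_j<\infty$, the sets $F(x)$ and $F(B)$ are continuous images of compact products. The sets $H_j$ and the first coordinate are convex, so $F$ is $K$-convex. Only that coordinate depends on $x$. Hence Condition H holds with $\ell=1$.

Let $\bar x\in B$ and $\bar y\in\mathcal E_F(\bar x)$. Choose $(u_j,y_j)\in H_j$ such that

$$\bar y\ge(t,y_1,y_2,\dots),\qquad t=|\bar x-u|,\qquad u=\sum_ju_j\in B .$$

Suppose first that $t>0$. Move from $\bar x$ towards $u$ by a distance $s\in\,]0,t[$, reaching $x\in B$. Then $y=(t-s,y_1,y_2,\dots)\in F(x)$ and $\Delta(y-\bar y,-K)\le0$. By Lemma 4.3(i), an element of $F(\bar x)$ lying below $y$ would have to be represented by the same points $u_j$. Its first coordinate would then be $t$, which is impossible. Thus $y$ lies outside the closed set $\mathcal E_F(\bar x)$. Since $s$ is arbitrarily small, Definition 2.1 fails.

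Now suppose that $t=0$. Fix $k$, and apply Lemma 4.3(ii) to $(u_k,y_k)$ to obtain $(u'_k,y'_k)$ and $R\ge\nu_k$. Put

$$x^k=\bar x+u'_k-u_k\in B,\qquad y^k=(0,y_1,\dots,y_{k-1},y'_k,y_{k+1},\dots)\in F(x^k).$$

Then $|x^k-\bar x|\le2\mu_k$ and

$$\Delta(y^k-\bar y,-K)\le\rho(y'_k-y_k)\le\theta_k\psi(\theta_kR). \tag{4.8}$$

Take any $y''\in F(\bar x)$, represented by $(u''_j,y''_j)\in H_j$, and put $\delta=\rho(y''-y^k)$. The first coordinate gives $|\sum_j(u''_j-u_j)|\le\delta$. For $j<k$, Lemma 4.3(i) gives $|u''_j-u_j|\le\delta/\nu_j$. For $j>k$, we have $|u''_j-u_j|\le2\mu_j$. Consequently,

$$|u''_k-u_k|\le\delta\Big(1+\sum_{j<k}\frac1{\nu_j}\Big)+\frac R2 .$$

On the other hand, Lemma 4.3(ii) gives $R\le\delta+|u''_k-u_k|$. These two inequalities imply $\delta\ge\theta_kR$. Taking the infimum over $y''$, we obtain $d(y^k,\mathcal E_F(\bar x))\ge\theta_kR>0$. By (4.8),

$$\Delta(y^k-\bar y,-K)\le\theta_k\,\psi\big(d(y^k,\mathcal E_F(\bar x))\big).$$

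Since $x^k\to\bar x$ and $\theta_k\to0$, the pair $(\bar x,\bar y)$ is not a local $\psi$-super minimizer. □

**Remark 4.1.** A gauge with $\nabla\psi(0)>0$ dominates a positive multiple of $t$ on every bounded interval. Thus Theorem 4.4, with $n=1$ and $\psi(t)=t$, gives a single $K$-convex Lipschitz problem on $[-1,1]$ having no local $\psi$-super minimizer for any gauge admitted in Theorems 4.5, 4.6, 4.9 and 4.10 of [10]. By Theorem 3.3, its epigraphical problem nevertheless has global $\psi_1$-super minimizers.

**Remark 4.2.** For $n\ge2$, let $q_n$ be the infimum of the exponents $q$ such that every problem (2.1) satisfying Condition H with convex $\Omega$ has a $t^q$-super minimizer. Theorems 3.3 and 4.4 give $5/4\le q_n\le(n+1)/2$. We have not determined $q_n$.
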